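\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\def\eps{\epsilon}
\def\D{\mathcal{D}}
\def\Or{\mathcal{O}}
\def\HH{\mathbb{H}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\slope}{slope}

\title{Exact Nearest Neighbor Search for Three-Dimensional Hyperbolic and Euclidean Embeddings\\ of Bounded Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact nearest neighbor search in hyperbolic space reduces to exact search in Euclidean space, but the Euclidean problem is already expensive in three dimensions. The classical data structures of near-linear size take about $\sqrt n$ time per query, and a batch of $n$ queries takes about $n^{4/3}$ time. We show that these bounds can be beaten when coordinates have $O(\log n)$ bits. For such inputs and every fixed $\eps>0$, we answer exact queries in three-dimensional hyperbolic or Euclidean space in $O(n^\eps)$ time with $O(n^{1+\eps})$ space, after polynomial preprocessing. We answer a batch of $n$ queries in $O(n^{1+\eps})$ total time. For the same inputs, this gives exact hyperbolic nearest neighbor graphs, and exact hyperbolic and Euclidean minimum spanning trees, in $O(n^{1+\eps})$ time. In five dimensions, we show that computing the hyperbolic nearest neighbor graph is at least as hard as Hopcroft's problem.
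\end{abstract}

\section{Introduction}
Given a dataset $\D$ of $n$ points, the exact nearest neighbor problem asks for a data structure that returns a point of $\D$ closest to a query $q$. Embeddings of hierarchical data \cite{NK17} have made the hyperbolic version of this problem important. Wu and Charikar \cite{WC20} solve it by repeated calls to an exact Euclidean oracle in the same dimension. Their reduction leaves a basic question: how cheap can exact search be, in either geometry?

In two dimensions, the Voronoi diagram gives linear space and logarithmic query time. In three dimensions the diagram can have quadratic size. The classical tradeoff gives query time about $n/\sqrt m$ with space $m\in[n,n^2]$ \cite{Mat92,AM93}, and a batch of $n$ queries costs about $n^{4/3}$. The exponent $4/3$ has also stood for the three-dimensional Euclidean minimum spanning tree since \cite{AESW91}. To our knowledge, no better exponents were known even for coordinates with $O(\log n)$ bits.

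We show that three-dimensional search is almost as cheap as planar search when precision is bounded. Suppose that data and queries lie in the unit ball and have coordinates that are multiples of $1/U$. For every fixed $\eps>0$, in both geometries, we obtain
\[
\text{space } O(nU^\eps)\qquad\text{and}\qquad\text{query time } O(U^\eps\log n),
\]
with preprocessing time polynomial in $n$ and $U$. If $n$ queries are given in advance, the total time, including preprocessing, is $O(nU^\eps\log^{O(1)}n)$. The algorithms are deterministic and assume nothing about the distribution of the points. When $U=n^{O(1)}$, their exponents are within an arbitrarily small constant of the trivial lower bounds. In hyperbolic terms, this regime allows embeddings of radius $O(\log n)$ with inverse polynomial resolution. The hidden constants are very large, and our contribution is theoretical.

\section{Related Work}
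The bounds above for exact Euclidean search come from random sampling \cite{Cla88} and from partitions for halfspace queries in $\R^4$ \cite{Mat92,AM93}. Later work improved their subpolynomial factors \cite{Cha12,CZ22}. Erickson \cite{Eri95} studies reductions among problems with bounds near $n^{4/3}$, notably Hopcroft's problem of detecting an incidence between $n$ points and $n$ lines. His polynomial lower bounds for halfspace emptiness, in restricted models, begin in $\R^5$ \cite{Eri00}. In any fixed Euclidean dimension, the nearest neighbor of every \emph{data} point can be found in $O(n\log n)$ time \cite{Vai89}. That algorithm uses packing bounds that fail in hyperbolic space.

Hyperbolic Voronoi diagrams reduce to power diagrams \cite{NN10}, so the classical exact bounds apply to them. Faster hyperbolic data structures have been approximate, with additive error \cite{KL06,PV24} or multiplicative error \cite{KW24,DGL26}. A $(1+\delta)$-approximate structure becomes exact on a grid when $\delta=U^{-O(1)}$, but this costs a fixed power of $U$.

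Our proof borrows ideas from several areas. Hierarchies of affinely rescaled cells appear in approximate polytope membership \cite{AFM17}. Induction on scales, pigeonholing over scales, and the extremal choice in Step 5 of Lemma~\ref{lem:sparse} follow the style of arguments for the Kakeya problem \cite{Wol95}. The mixed fourth difference that we use is a discrete relative of the Ma--Trudinger--Wang curvature in optimal transport \cite{MTW05}.

\section{Problem formulation and approach overview}
A point has \emph{precision} $U$, for an integer $U\ge2$, if it lies in the open unit ball and its coordinates are integer multiples of $1/U$. Both data and queries have precision $U$. Ties may be broken arbitrarily. We use a word RAM with words of $\Theta(\log(nU))$ bits. Constants in space and time bounds may depend on $\eps$.

\subsection{Preliminaries}
We write $\HH_d$ for the Poincar\'e ball in $d$ dimensions, with distance
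\begin{equation}\label{eq:dist}
d_H(p,q)=\arccosh\left(1+\frac{2\|p-q\|^2}{(1-\|p\|^2)(1-\|q\|^2)}\right).
\end{equation}
An \emph{extreme point query} minimizes a given linear function over a stored set of $m$ points in $\R^3$. It takes $O(\log m)$ time with $O(m)$ space and $O(m\log m)$ preprocessing \cite{DK90}. Such queries, together with insertions and deletions, can be supported deterministically in $\log^{O(1)}m$ amortized time \cite{Cha20}.

\begin{definition}[Exact Weighted Oracle $\Or$]
The input is a set of $n$ sites $x\in\Z^3$ with integer weights $w(x)$. On a query $y\in\Z^3$, the oracle returns a site minimizing $w(x)+\langle x,y\rangle$. All coordinates and weights have absolute value at most $U$.
\end{definition}

Euclidean search is the case $w(x)=\|x\|^2$, $y=-2q$, after scaling to integers. This replaces $U$ by $U^{O(1)}$, which we absorb by decreasing $\eps$.

\subsection{Overall approach}
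Without the term $x_3y_3$, the oracle would be an extreme point query. Rounding $x_3$ to constantly many values therefore lets us detect \emph{contacts}, which are pairs of a query and a nearly optimal site. We cover the contacts by subproblems and recurse. Progress is measured by the areas of two parallelograms, one containing the pairs $(x_1,x_3)$ and one containing the pairs $(y_2,y_3)$. Once either area is below $1/2$, the problem loses a dimension.

\emph{The key fact is that we can shrink the product of these areas by a large factor while copying each point only a tiny power of that factor many times.} There are two cases. A point that is nearly a convex combination of two others is \emph{flat}, and most of its contacts fit in very thin parallelograms. Among the remaining points, any graph of contacts with well-separated neighborhoods is sparse.

Our results, for every fixed $\eps>0$, are:
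\begin{itemize}
\item \emph{Refine-EuclideanNN}, an implementation of $\Or$ with space $O(nU^\eps)$, query time $O(U^\eps\log n)$ and preprocessing time $(nU)^{O(1)}$, and a batch version with total time $O(nU^\eps\log^{O(1)}n)$ (Theorem~\ref{thm:oracle}).
\item \emph{Grid-Recentering-HyperbolicNN}, which gives the same bounds for points of precision $U$ in $\HH_3$ (Theorem~\ref{thm:hyp}). The batch bound extends to nearest neighbor graphs and minimum spanning trees of such points in $\HH_3$ and $\R^3$ (Corollary~\ref{cor:mst}).
\item A reduction from Hopcroft's problem with integer inputs to the nearest neighbor graph in $\HH_5$ (Lemma~\ref{lem:hopcroft}).
\end{itemize}

\section{An exact Euclidean oracle in three dimensions}
Fix $\gamma\le\min(\eps/8,1/2)$ with $1/\gamma$ a positive integer. Let $K$ be a sufficiently large integer depending only on $\gamma$, and set
\[
\nu=K^{-10/\gamma},\qquad \omega=\nu^2,\qquad \eta=\omega^3 .
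\]

\begin{definition}[Instances and contacts]
An \emph{instance} consists of finitely many \emph{rows} $x=(t,f,A,B)$ and \emph{columns} $y=(r,g,C,D)$, together called \emph{points}. We require $t,f,r,g\in[0,1]$, and
\begin{equation}\label{eq:slack}
s(x,y)=A+Br+C+Dt+fg\ \ge\ 0
\end{equation}
for every row and column. A pair with $s(x,y)\le\eta$ is a \emph{contact}. The \emph{position} of a point is $t$ or $r$, and its \emph{shadow} is $(t,f)$ or $(r,g)$.
\end{definition}

The definition is symmetric in rows and columns, and it places no bound on $A,B,C,D$. All parallelograms below have two vertical sides.

\begin{definition}[Covers]
A \emph{piece} is a set of rows and a set of columns, with parallelograms $P'$ and $Q'$ containing their respective shadows. Its \emph{weight} is $(\area P'\cdot\area Q')^{2\gamma}$. A \emph{cover} is a family of pieces such that the two ends of every contact share a piece. The \emph{load} of a point is the total weight of the pieces containing it.
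\end{definition}

The following lemma is proved in Section~\ref{sec:cover}.

\begin{lemma}\label{lem:cover}
Given an instance with $N$ points, we can compute:
\begin{enumerate}
\item[(a)] in polynomial time, a cover in which every load is at most $1/4$;
\item[(b)] if every $f$ is a multiple of $\eta$, in time $O(N\log^{O(1)}N)$, a cover in which the average load is at most $1/4$.
\end{enumerate}
The pieces use distinct pairs $(P',Q')$ from a finite family of rational pairs that depends only on $\gamma$ and $K$. In each pair the heights are at least $\eta$ and the product of the areas is at most $1/K$.
\end{lemma}

A node of our recursion has sites $X$, queries $Y$, and parallelograms $P,Q$, with $(x_1,x_3)\in P$ for $x\in X$ and $(y_2,y_3)\in Q$ for $y\in Y$. We \emph{normalize} the node to an instance as follows. Parametrize $P$ and $Q$ by unit squares:
\[
x_1=a_0+a_1t,\quad x_3=a_2+a_3t+hf,\qquad
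y_2=b_0+b_1r,\quad y_3=b_2+b_3r+h'g,
\]
where $a_1,b_1,h,h'>0$. Then
\[
x_3y_3=(a_2+a_3t)y_3+hf(b_2+b_3r)+hh'fg .
\]
Hence $(w(x)+\langle x,y\rangle)/(hh')$ has the form $A+Br+C+Dt+fg$, where $A,B$ depend only on $x$ and $C,D$ only on $y$. Round each $f$ down to a multiple of $\eta$. Then shift each $C$ so that $\min_x s(x,y)=0$. Rounding lowers each value by at most $\eta$, so \emph{every exact answer to $y$ in $X$ is a contact of $y$}.

\begin{algorithm}[ht]
\caption{\emph{Refine-EuclideanNN}}\label{alg:refine}
\begin{algorithmic}[1]
\REQUIRE a node $(X,Y,P,Q)$ with $X,Y$ nonempty; initially $P=Q=[-U,U]^2$
\IF{$\area P<1/2$ or $\area Q<1/2$}
\STATE Make a leaf, to be solved by extreme point queries
\ELSE
\STATE Normalize the node and compute a cover by Lemma~\ref{lem:cover}
\FORALL{pieces with at least one row and one column}
\STATE Extend $P'$ upward by $\eta$, so that it contains the unrounded shadows
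\STATE Map $P',Q'$ back to the original coordinates and recurse on the piece
\ENDFOR
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:oracle}
Fix $\eps>0$, and consider three-dimensional integer inputs bounded by $U$.
\begin{enumerate}
\item[(a)] The oracle $\Or$ can be implemented with $O(nU^\eps)$ space, $O(U^\eps\log n)$ worst-case query time and $(nU)^{O(1)}$ preprocessing time.
\item[(b)] A batch of $n$ queries can be answered in $O(nU^\eps\log^{O(1)}n)$ total time.
\end{enumerate}
\end{theorem}

\begin{proof}
The integer points of a convex planar set of area less than $1/2$ are collinear. At a leaf, therefore, either the sites or the queries lie in a plane. Parametrizing that plane turns the minimization into an extreme point query.

Give each node the potential $(\area P\cdot\area Q)^{2\gamma}$. The root has potential $W=(2U)^{8\gamma}=O(U^\eps)$, and every internal node has potential at least $1/4$. Extending $P'$ at most doubles its area and the weight of its piece. The depth is thus $O(\log U)$, and all numbers have $O(\log U)$ bits. Each node has $O(1)$ children.

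For (b), use Lemma~\ref{lem:cover}(b). The sum over a level of $|X|+|Y|$ times the potential at least halves from one level to the next. So the nodes have total size $O(nW)$. Normalization needs $O(1)$ extreme point queries per column, one for each value of $f$. Each query shares some leaf with one of its exact answers, and we return the best of its answers over all leaves.

For (a), let $Y$ at every node consist of \emph{all} $y\in\Z^3\cap[-U,U]^3$ with $(y_2,y_3)\in Q$, and use Lemma~\ref{lem:cover}(a). The total potential of the nodes containing a fixed site at least halves at each level. Each site therefore lies in $O(W)$ nodes, and preprocessing is polynomial. We do not store $Y$. At an internal node, we group the rows by their value of $f$ and by the set of pieces containing them. For each of these $O(1)$ groups we store an extreme point structure on the vectors $(t,B,A)$. The space is $O(nW)$.

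At an internal node, a query $y$ minimizes over each group. This determines its shift $C$ and the groups in which it has a contact. By exhaustive search in constant time, it picks a set of pieces of least total weight such that each chosen $Q'$ contains its shadow, and each of those groups lies in a chosen piece. The pieces that contained $y$ during preprocessing form a valid choice, so the weight is at most $1/4$. The query recurses into the chosen children, one of which contains an exact answer. The potential it visits at least halves at each level. It therefore visits $O(W)$ nodes, spending $O(\log n)$ time at each.
\end{proof}

\section{Covering the contacts}\label{sec:cover}
Except in running times, the notation $O(\cdot)$ and $o(\cdot)$ in this section refers to $K\to\infty$ with $\gamma$ fixed.

Divide the range of positions into $K$ \emph{slabs} of length $1/K$, separately for rows and columns. Each slab has a piece, which contains all points in the slab and the points of the other side that we \emph{send} to it. Its parallelograms are the slab times $[0,1]$ and the unit square, so its weight is $K^{-2\gamma}$. We can afford to send each point to $O(K^\gamma)$ slabs.

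\subsection{Crosses and flat points}
For rows $x_-,x,x_+$ with $t(x_-)<t(x)\le t(x_+)$ and a function $F$ on rows, write
\[
\Delta F=\alpha F(x_-)+(1-\alpha)F(x_+)-F(x),
\]
where $\alpha\in[0,1]$ is chosen so that $\Delta t=0$. Thus $\Delta f$ is the depth of the middle shadow below the chord of the other two. Define $\Delta'$ in the same way for columns $y_-,y,y_+$. By \eqref{eq:slack}, $\Delta\Delta's=\Delta f\cdot\Delta'g$. Among the nine terms of $\Delta\Delta's$, only those at $(x_\pm,y)$ and $(x,y_\pm)$ have negative coefficients. If these four pairs are contacts, then
\begin{equation}\label{eq:cross}
0\le s(x,y)\le\Delta f\cdot\Delta'g+2\eta .
\end{equation}

A \emph{cross} with center $(x,y)$ consists of five contacts $(x,y)$, $(x_\pm,y)$, $(x,y_\pm)$. We require the positions of $x_\pm$ to lie on opposite sides of that of $x$, at distance at least $1/K$, and likewise for $y_\pm$ and $y$. The cross is \emph{degenerate} if $|\Delta f|\le\omega$ or $|\Delta'g|\le\omega$.

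A row $x$ is \emph{flat} if there are rows $x_\pm$ on opposite sides of it, at distance at least $1/K$, such that $|\Delta f|\le\omega$ and $|\Delta s(\cdot,v)|\le7K\omega$ for every column $v$. We call $x_\pm$ its \emph{witnesses}. Flat columns are defined symmetrically.

\begin{lemma}\label{lem:deg}
In a degenerate cross, either $x$ is flat with witnesses $x_\pm$, or $y$ is flat with witnesses $y_\pm$.
\end{lemma}

\begin{proof}
Suppose that $|\Delta f|\le\omega$. For every column $v$, the number $\Delta s(\cdot,v)$ is within $\omega$ of $L(r(v))$, where $L(r)=\Delta A+r\Delta B$. The contacts and $s\ge0$ give $|L(r(y))|\le2\omega$ and $L(r(y_\pm))\ge-2\omega$. So $L$ has slope at most $4K\omega$ in absolute value, and $|\Delta s(\cdot,v)|\le(4K+3)\omega\le 7K\omega$.
\end{proof}

\begin{lemma}\label{lem:flat}
Let $F$ be a set of flat rows with given witnesses. All contacts of $F$ can be covered by sending each row of $F$ to at most four slabs and adding pieces of area product at most $4K^5\nu$, with each point in $O(K^{11})$ added pieces. The same holds for flat columns.
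\end{lemma}

\begin{proof}
For $x\in F$ and $u\in[t(x_-),t(x_+)]$, let $x^u$ be the convex combination of its witnesses that has position $u$. This is defined at both endpoints of the slab of $x$. We have $s(x^u,v)\ge0$ for every column $v$. At $u=t(x)$, both witnesses have coefficient at least $1/K$. Flatness therefore gives
\begin{equation}\label{eq:virtual}
0\le s(x^u,v)\le8K^2\omega\qquad\text{for every contact $(x,v)$ and every such $u$.}
\end{equation}

\emph{Extreme slabs.} If the contacts of $x$ range from slab $j_1$ to slab $j_2$, send $x$ to slabs $j_1,j_1+1,j_2-1,j_2$, where these exist. Fix contacts $v_-,v_+$ of $x$ in slabs $j_1,j_2$. For any contact $(x,y)$ still uncovered, $v_\pm$ lie on opposite sides of $y$ at distance at least $1/K$.

\emph{Thin pieces for the row shadows.} The \emph{signature} of $x$ consists of its slab and its two \emph{levels} $\lfloor f(x^u)/\nu\rfloor$ at the endpoints $u$ of the slab. Shadows with a common signature lie within vertical distance $2\nu$ of a common line. Make one piece for each signature, containing those rows.

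Fix a column $y$, a row slab and an endpoint $u$ of it. Among the contacts of $y$ in $F$ and in this slab, fix $z,z'$ of least and greatest level at $u$. Call such a contact \emph{deep at $u$} if its level differs by at least two from both. The contacts that are deep at neither endpoint have at most $16$ signatures. We add $y$ to those pieces.

\emph{Thin pieces for the column shadows.} Let $(x,y)$ be still uncovered, so that $x$ is deep at some $u$. Then $\nu_1=f(x^u)-f(z^u)$ and $\nu_2=f(z'^u)-f(x^u)$ are at least $\nu$. These three combinations have the same position. By \eqref{eq:slack}, there are affine functions $L_1,L_2$ such that, for every column $v$ with shadow $(r,g)$,
\[
s(z^u,v)-s(x^u,v)=\nu_1\bigl(L_1(r)-g\bigr),\qquad
s(z'^u,v)-s(x^u,v)=\nu_2\bigl(g-L_2(r)\bigr).
\]
Put $\delta=8K^2\nu$. By \eqref{eq:virtual}, every contact of $x$ satisfies $L_2(r)-\delta\le g\le L_1(r)+\delta$, and $y$ satisfies $|g-L_i(r)|\le\delta$ for $i=1,2$. So $L_1-L_2\ge-2\delta$ at $r(v_\pm)$, and $|L_1-L_2|\le2\delta$ at $r(y)$. It follows that $|L_1-L_2|\le6K\delta$ on $[0,1]$. The shadow of every contact of $x$ is thus within $7K\delta$ of the line
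\[
L=\frac{\nu_1L_1+\nu_2L_2}{\nu_1+\nu_2}.
\]
This line does not depend on $x$, because
\[
s(z'^u,v)-s(z^u,v)=\bigl(f(z'^u)-f(z^u)\bigr)\bigl(g-L(r)\bigr).
\]
Hence $y$ has at most $2K$ such lines, and its shadow is within $\delta$ of each.

Let $m_x$ be the line through the shadows of $v_\pm$, with its values at $0$ and $1$ rounded to multiples of $\nu$. It depends only on $x$. Since $v_\pm$ are at least $2/K$ apart, $|m_x-L|\le14K^2\delta+\nu\le K^5\nu$ on $[0,1]$. For each rounded line $m$, make a piece with $Q'=\{0\le r\le1,\ |g-m(r)|\le2K^5\nu\}$. It contains the rows with $m_x=m$, and the columns having a line $L$ within $K^5\nu$ of $m$ on $[0,1]$. These pieces cover the remaining contacts. Each $L$ is this close to $O(K^{10})$ rounded lines, which proves the bound.
\end{proof}

\subsection{Contacts without degenerate crosses}
The next lemma is the main step. We will find contacts $(x_0,y_0)$, $(x_1,y_0)$ and $(x_0,y_1)$ that force $s(x_1,y_1)$ to be large, and two more contacts that force it to be small.

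\begin{lemma}\label{lem:sparse}
Let $H$ be a bipartite graph whose vertices are rows and columns of an instance, possibly repeated, and whose edges are contacts. Suppose that the neighbors of each vertex have positions pairwise at least $1/K$ apart, and that $H$ contains no degenerate cross. For $K$ sufficiently large in terms of $\gamma$, we have $|E(H)|\le K^\gamma|V(H)|$.
\end{lemma}

\begin{proof}
Suppose otherwise. Call a set of edges \emph{dense} if it has at least $K^{\gamma-o(1)}|V(H)|$ elements. A set stays dense if we delete $K^{\gamma/2+o(1)}$ edges per vertex, or keep the largest of $K^{o(1)}$ classes. Order the neighbors of each vertex by position.

\medskip\noindent\emph{Step 1: convex chains.}
Delete the first and last edge at each vertex. Each remaining edge is the center of a cross in $H$. Since $2\eta<\omega^2$, inequality \eqref{eq:cross} shows that $\Delta f$ and $\Delta'g$ have the same sign in every such cross. The pairs $x_\pm$ and $y_\pm$ can be chosen independently, so this sign depends only on the center. Keep the edges of the more common sign, and call the result $H_1$. Replacing $f,g$ by $1-f,1-g$ and adjusting $A,C$, we may assume that the sign is positive.

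The shadows of the $H_1$-neighbors of each vertex now form a convex polygonal \emph{chain}. Of any three of its points, the middle one is more than $\omega$ below the chord. All slopes lie in $[-K,K]$. Chains will always refer to $H_1$.

From now on we consider only edges $e=(x,y)$ that are neither first nor last in $H_1$ at either end. Let $x_e^\pm$ be adjacent to $x$ in the chain of $y$, and let $y_e^\pm$ be adjacent to $y$ in the chain of $x$. Writing $\slope$ for the slope between two shadows, define
\begin{align*}
\lambda^\pm(e)&=\slope(x,x_e^\pm),& \kappa(e)&=\lambda^+(e)-\lambda^-(e),\\
\mu^\pm(e)&=\slope(y,y_e^\pm),& \kappa'(e)&=\mu^+(e)-\mu^-(e).
\end{align*}
For $z$ beyond $x_e^\pm$ in the chain of $y$, put $\phi_e(z)=|\slope(x,z)-\lambda^\pm(e)|$, with the sign of that side. The numbers $\kappa(e),\kappa'(e),\phi_e(z)$ lie in $[\omega,2K]$. On each side, $\phi_e(z)$ increases as $z$ moves away from $x$.

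\medskip\noindent\emph{Step 2: the chains through a point have nearly the same slope there.}
Put $\theta=K^{-\gamma/4}$. Process each chain recursively, as follows. Let $T$ be a set whose positions span a length $\ell>0$. Its points at distance more than $\theta\ell$ from both ends are \emph{anchored} in $T$. Recurse on the two remaining groups, one at each end. Positive spans are at least $1/K$, so the recursion tree has depth $O(1)$. All but $O(1)$ points of the chain become anchored.

Let $e=(x,y)$, where $x$ is anchored in a subset $T$ of the chain of $y$. For a row $z$, define
\[
h_\pm(z)=\frac{s(z,y_e^\pm)-s(z,y)}{|r(y_e^\pm)-r(y)|},\qquad h=h_++h_- .
\]
Up to affine functions of $t$, we have $h_\pm=\pm(B+\mu^\pm(e)f)$ and $h=\kappa'(e)f$. With $\zeta=K\eta$, we also have $h_\pm\ge-\zeta$ on $T$ and $h_\pm(x)\le\zeta$.

Let $z_1,z_3$ be the ends of $T$. Let $z_2\in T$ be deepest below their chord, at depth $d>\omega$. The difference operator of $(z_1,x,z_3)$ has end coefficients at least $\theta$, and its value on $h$ is at most $\kappa'(e)d$. Therefore
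\[
h(z_1),\,h(z_3)\le(\kappa'(e)d+4\zeta)/\theta .
\]
The same bound holds at $z_2$ by convexity. Since $6\zeta\le\omega^2$, each of $h_+,h_-$ varies by at most $2\kappa'(e)d/\theta$ on these three rows. Apply the operator $\Delta$ of $(z_1,z_2,z_3)$ and divide by $\Delta f=d$:
\begin{equation}\label{eq:anchor}
\bigl|\mu^\pm(e)+\Delta B/d\bigr|\le2\kappa'(e)/\theta .
\end{equation}
The number $\Delta B/d$ depends only on $T$. The symmetric statement holds for $\lambda^\pm(e)$ when $y$ is anchored in the chain of $x$.

\medskip\noindent\emph{Step 3: making the edges alike.}
Let $M=\lceil2^{\sqrt{\log K}}\rceil$. The \emph{profile} of $e=(x,y)$ is the set of triples
\[
\bigl(\text{side of }z,\ \lfloor\log_M|t(z)-t(x)|\rfloor,\ \lfloor\log_M\phi_e(z)\rfloor\bigr),
\]
over all $z$ for which $\phi_e(z)$ is defined. On each side, this is a subset of a monotone path in a grid of side $O(\sqrt{\log K})$. So there are $2^{O(\sqrt{\log K})}=K^{o(1)}$ profiles.

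Classify the edges that are anchored at both ends by their profile, by the addresses of their two anchoring sets in the recursion trees, and by $\kappa(e),\kappa'(e)$ up to factors of two. Let $H_2$ be a dense class, with $\kappa(e)\in[\kappa,2\kappa]$ and $\kappa'(e)\in[\kappa',2\kappa']$. By \eqref{eq:anchor}, edges $e,e'$ of $H_2$ satisfy
\begin{equation}\label{eq:agree}
\begin{aligned}
|\mu^\pm(e)-\mu^\pm(e')|&\le8\kappa'K^{\gamma/4}&&\text{if they share a column},\\
|\lambda^\pm(e)-\lambda^\pm(e')|&\le8\kappa K^{\gamma/4}&&\text{if they share a row}.
\end{aligned}
\end{equation}

\medskip\noindent\emph{Step 4: choosing a column.}
Set
\[
J=\lceil K^{\gamma/2}\rceil,\qquad \beta=\gamma^2/230,\qquad
\rho=(5M^2)^{1/\beta},\qquad \xi=\frac1{24M\rho^2}.
\]
Both $\rho$ and $1/\xi$ are $K^{o(1)}$. Let $y^*(x)$ be the last $H_2$-neighbor of the row $x$. Call $e=(x,y)\in H_2$ \emph{good} if $y\ne y^*(x)$ and
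\[
\psi(e):=\slope(y,y^*(x))-\mu^+(e)\ \ge\ J\kappa' .
\]
Let $r_1<\dots<r_k$ be the positions of the $H_2$-neighbors of $x$. The slope of its chain jumps by at least $\kappa'$ at each of them, and the slope of a chord is the average slope of the chain beneath it. If the $i$th edge is not good and $i+2J<k$, it follows that $r_k-r_{i+2J}\le(r_k-r_i)/2$. This can happen only $O(\log K)$ times in each residue class modulo $2J$. The good edges are therefore dense.

Choose a column $y_0$ with $K^{\gamma-o(1)}$ good edges. Divide them into $K^{o(1)}$ classes, in each of which $\psi$ varies by a factor of at most $1+\xi$. From the largest class, keep every $J$th edge in order of $t$. By the Erd\H{o}s--Szekeres theorem, a sequence of $k$ numbers has a monotone subsequence of length at least $\sqrt k$. We obtain a set $S$ of at least $K^{\gamma/5}$ rows along which $r(y^*(x))$ is monotone. The conclusions so far are invariant under $t\mapsto1-t$, so we may assume that it is nondecreasing.

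For $x\in S$, write $\lambda(x)=\lambda^+(x,y_0)$. From one element of $S$ to the next, $t$ increases by at least $1/K$, and $\lambda$ increases by at least $\max(J\kappa,\omega)$.

\medskip\noindent\emph{Step 5: choosing a scale.}
A \emph{run} is a set of at least two consecutive elements of $S$. For a run $T$, let $\ell(T)$ and $\Lambda(T)$ be the spans of $t$ and $\lambda$ on it. Choose $T$ to maximize $|T|/(\ell(T)\Lambda(T))^\beta$, and write $\ell,\Lambda$ for its spans. The products of spans lie in $[\omega/K,2K]$. Comparing $T$ with $S$ gives
\[
|T|\ge|S|\,(\omega/2K^2)^\beta\ge K^{\gamma/10}.
\]
By maximality, a run $T'\subseteq T$ with $|T'|\ge|T|/k$ satisfies $\ell(T')\Lambda(T')\ge k^{-1/\beta}\ell\Lambda$. In particular,
\begin{equation}\label{eq:run}
\ell(T')\ge k^{-1/\beta}\ell,\qquad \Lambda(T')\ge k^{-1/\beta}\Lambda .
\end{equation}

Cut the first half of $T$ into $M^2$ runs of nearly equal size. One of them has $t$-span at most $\ell/M^2$. Let $x_0,x_1$ be its ends and $x_m$ its median, and let $x_2$ be the last row of $T$. Write $t_i=t(x_i)$. Applying \eqref{eq:run} to the second half of $T$ gives
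\begin{equation}\label{eq:far}
t_2-t_0\ge3^{-1/\beta}\ell\ge M(t_1-t_0).
\end{equation}
Applying it with $k=5M^2$ to the runs from $x_0$ to $x_m$ and from $x_m$ to $x_1$ gives $\lambda(x_m)-\lambda(x_0)\ge\Lambda/\rho$ and $t_1-t_m\ge\ell/\rho$. Let $e_0=(x_0,y_0)$, $\phi=\phi_{e_0}(x_1)$ and $\psi=\psi(e_0)$. Averaging slopes along the chain of $y_0$, we obtain
\begin{equation}\label{eq:scale}
\Lambda/\rho^2\le\phi\le\phi_{e_0}(x_2)\le\Lambda,
\qquad\text{and also}\qquad \Lambda\ge J\kappa,\quad \psi\ge J\kappa'.
\end{equation}

\medskip\noindent\emph{Step 6: two incompatible bounds.}
Let $y_1=y^*(x_0)$ and $y_2=y^*(x_1)$, so that $r(y_0)<r(y_1)\le r(y_2)$. Write $\sigma(z)=\slope(x_0,z)$ and $\tau(v)=\slope(y_0,v)$. For neighbors $z\ne x_0$ of $y_0$ and $v\ne y_0$ of $x_0$, put
\[
G(z,v)=\frac{s(z,v)}{(t(z)-t_0)(r(v)-r(y_0))}.
\]
The numerator differs by $O(\eta)$ from $s(z,v)-s(z,y_0)-s(x_0,v)+s(x_0,y_0)$. By \eqref{eq:slack}, $G(z,v)$ is therefore $\sigma(z)\tau(v)$, plus a function of $z$, plus a function of $v$, plus $O(K^2\eta)$. Consequently,
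\begin{multline}\label{eq:G}
G(z,v)+G(z',v')-G(z,v')-G(z',v)\\
=(\sigma(z)-\sigma(z'))(\tau(v)-\tau(v'))+O(K^2\eta).
\end{multline}
Since $\phi,\psi\ge\omega$, the error is $o(\phi\psi)$.

Write $x^\pm=x^\pm_{e_0}$ and $y^\pm=y^\pm_{e_0}$. Apply \eqref{eq:G} to $x^+,x^-$ and $y^+,y^-$. All four terms on the left contribute nonnegatively, so
\[
G(x^+,y^+)\le4\kappa\kappa'+o(\phi\psi)=o(\phi\psi).
\]
Here we used $\kappa\kappa'\le\rho^2\phi\psi/J^2$, from \eqref{eq:scale}. Now apply \eqref{eq:G} to $x_1,x^+$ and $y_1,y^+$. All four values of $G$ are nonnegative, so
\begin{equation}\label{eq:lower}
G(x_1,y_1)\ge(1-o(1))\,\phi\psi .
\end{equation}

On the other hand, $e'=(x_0,y_1)$ has the same profile as $e_0$. So the chain of $y_1$ contains a row $x'$ that gives the same triple as $x_2$. By \eqref{eq:far} and \eqref{eq:scale}, $t(x')>t_1$ and $\phi_{e'}(x')\le M\Lambda$. Using \eqref{eq:agree}, and the choice of the class of $\psi$, we get
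\begin{align*}
|\sigma(x')-\sigma(x_1)|&\le M\Lambda+\phi+8\kappa K^{\gamma/4}\le3M\rho^2\phi,\\
|\tau(y_2)-\tau(y_1)|&\le\xi\psi+8\kappa'K^{\gamma/4}\le2\xi\psi .
\end{align*}
The pairs $(x_0,y_1)$, $(x',y_1)$, $(x_1,y_0)$ and $(x_1,y_2)$ are contacts. Thus \eqref{eq:cross} applies to the rows $x_0,x_1,x'$ and the columns $y_0,y_1,y_2$, for which
\[
\Delta f=(t_1-t_0)(\sigma(x')-\sigma(x_1)),\qquad
\Delta'g=(r(y_1)-r(y_0))(\tau(y_2)-\tau(y_1)).
\]
It gives $G(x_1,y_1)\le6M\rho^2\xi\,\phi\psi+2K^2\eta=(1/4+o(1))\phi\psi$. This contradicts \eqref{eq:lower}.
\end{proof}

\subsection{Computing the cover}
\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Consider a graph of contacts with no degenerate cross, in which each vertex has at most one neighbor in each slab. Split its edges by the parities of their two slabs. Lemma~\ref{lem:sparse} applies to each of the four parts, so
\begin{equation}\label{eq:edges}
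|E|\le4K^\gamma|V|.
\end{equation}
In both constructions, we mark some flat points and cover their contacts by Lemma~\ref{lem:flat}. This adds at most
\[
O(K^{-2\gamma})+O(K^{11})(4K^5\nu)^{2\gamma}=o(1)
\]
to each load. It remains to cover the contacts between unmarked points by sending each point to $O(K^\gamma)$ slabs, in the worst case for (a) and on average for (b). The slab pieces then contribute load $O(K^{-\gamma})$, and the total is at most $1/4$ for large $K$.

\emph{(a)} Mark all flat points by exhaustive search. Introduce a variable $u_{z,j}\ge0$ for each unmarked point $z$ and each slab $j$ of the other side. For each contact $(x,y)$ between unmarked points, with $x$ in slab $i$ and $y$ in slab $j$, require $u_{x,j}+u_{y,i}\ge1$. Minimize $\max_z\sum_ju_{z,j}$.

The dual linear program has variables $m_e\ge0$ for contacts and $c_z\ge0$ for points, with $\sum_zc_z=1$. It maximizes $\sum_em_e$, subject to the condition that the contacts from $z$ to any one slab have total value at most $c_z$. Scale a rational optimum to integers. Take $c_z$ copies of each point and $m_e$ copies of each contact. For each point and slab, attach the corresponding edges to distinct copies of the point. By Lemma~\ref{lem:deg}, this graph has no degenerate cross. So \eqref{eq:edges} bounds the optimum by $4K^\gamma$. Send $z$ to slab $j$ whenever $u_{z,j}\ge1/2$. This covers the contacts and sends each point to at most $8K^\gamma$ slabs.

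\emph{(b)} Since $f$ takes constantly many values, we can store a changing set of points and find a contact of a given point in it, if one exists, in $\log^{O(1)}N$ amortized time. For a set of rows, keep an extreme point structure on $(t,B,A)$ for each value of $f$. For a set of columns, keep one on $(D,r,C+fg)$ for each value of $f$.

For each row slab and column slab, we maintain a maximal matching of the contacts between their unmarked points. A point that is new or newly unmatched searches for an unmatched contact. If it finds none, it enters the structure of unmatched points. The union $H$ of the matchings has degrees at most $K$. After adding an edge, we can thus check in constant time for a degenerate cross in $H$. While there is one, we mark the flat point given by Lemma~\ref{lem:deg} and remove it, which frees at most $K$ partners. Each point is marked at most once, so there are $O(KN)$ operations in total.

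At the end, $H$ satisfies \eqref{eq:edges}. For each edge of $H$, send each end to the slab of the other. By maximality, this covers every contact between unmarked points. The average point is sent to at most $8K^\gamma$ slabs. Finally, the construction of Lemma~\ref{lem:flat} needs one contact search for each point and each slab or signature, so it fits within the time bound.

All parallelograms come from the finite lists of slabs, signatures and rounded lines. They have the stated heights and areas. Merging pieces with the same pair of parallelograms does not increase any load.
\end{proof}

\section{Recentering with the exact oracle}
Wu and Charikar \cite{WC20} test whether a hyperbolic ball is empty by querying its Euclidean center, and they use binary search on the radius to approximate the nearest neighbor. On a grid, their method can be made exact. For a query $q$, define
\[
\vartheta(p)=\frac{1-\|p\|^2}{1-\|p\|^2+\|p-q\|^2}\in(0,1].
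\]
By \eqref{eq:dist}, the hyperbolic nearest neighbors of $q$ are the maximizers of $\vartheta$.

\begin{algorithm}[ht]
\caption{\emph{Grid-Recentering-HyperbolicNN}}\label{alg:hyp}
\begin{algorithmic}[1]
\REQUIRE dataset $\D$ and query $q$ of precision $U$, exact oracle $\Or$
\STATE $V\leftarrow16U^4$
\STATE Let $p_j$ denote the Euclidean nearest neighbor of $(j/V)q$ that $\Or$ returns
\STATE By binary search, find the largest $j\in\{0,\dots,V\}$ with $\vartheta(p_j)\ge j/V$
\STATE \textbf{Return} $p_j$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:hyp}
Fix $\eps>0$. For $n$ data points and queries of precision $U$ in $\HH_3$ or $\R^3$, exact nearest neighbor queries take $O(U^\eps\log n)$ time, with $O(nU^\eps)$ space and $(nU)^{O(1)}$ preprocessing time. A batch of $n$ queries takes $O(nU^\eps\log^{O(1)}n)$ total time.
\end{theorem}

\begin{proof}
The Euclidean case follows from Theorem~\ref{thm:oracle}. For the hyperbolic case, expanding the squares shows that, for $a\in[0,1]$,
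\[
\vartheta(p)\ge a\quad\Longleftrightarrow\quad\|p-aq\|^2\le(1-a)(1-a\|q\|^2).
\]
So the test in Algorithm~\ref{alg:hyp} succeeds exactly when $j/V\le\vartheta^*:=\max_{p\in\D}\vartheta(p)$. The returned point has $\vartheta(p_j)>\vartheta^*-1/V$. Each $\vartheta(p)$ is a fraction with denominator less than $4U^2$, so distinct values differ by more than $1/V$. Hence $\vartheta(p_j)=\vartheta^*$.

There are $O(\log U)$ calls to $\Or$, and all coordinates become integers after scaling by $UV$. A batch runs its binary searches in parallel. Apply Theorem~\ref{thm:oracle} with a smaller $\eps$.
\end{proof}

\begin{corollary}\label{cor:mst}
For $n$ points of precision $U$ in $\HH_3$ or $\R^3$, the exact nearest neighbor of every point and an exact minimum spanning tree can be computed in $O(nU^\eps\log^{O(1)}n)$ time. If $U=n^{O(1)}$, the time is $O(n^{1+\eps})$ for every fixed $\eps>0$.
\end{corollary}

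\begin{proof}
Suppose that the points are divided into numbered components. For each bit of the component numbers, query the points with bit $0$ against those with bit $1$, and conversely. These $O(\log n)$ batches find, for each point, a nearest point in another component. Singleton components give all nearest neighbors. Bor\r{u}vka's algorithm builds a minimum spanning tree in $O(\log n)$ such rounds.
\end{proof}

The Euclidean nearest neighbor graph takes $O(n\log n)$ time in every fixed dimension \cite{Vai89}. In contrast, extending Corollary~\ref{cor:mst} to nearest neighbor graphs in $\HH_5$ would solve Hopcroft's problem on $O(\log n)$-bit integers in $n^{1+\eps}$ time. The standard bound for that problem is $O(n^{4/3})$ \cite{CZ22}. The proof uses the familiar quadratic lifting (see \cite{Eri95}) and moves the queries toward the boundary, where they are far from one another.

\begin{lemma}\label{lem:hopcroft}
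Given two sets of $n$ nonzero vectors in $\Z^3$ with entries bounded by $V\ge2$, we can decide whether some $a$ in the first is orthogonal to some $b$ in the second by computing all nearest neighbors of at most $2n$ points of precision $V^{O(1)}$ in $\HH_5$. The additional time is $n\log^{O(1)}(nV)$.
\end{lemma}

\begin{proof}
Remove parallel duplicates within each set. The matrix $v(a)=\sqrt{3/2}\,(aa^{T}/\|a\|^2-I/3)$ is a unit vector in the five-dimensional space of traceless symmetric matrices, and
\[
\langle v(a),v(b)\rangle=\bigl(3\cos^2\angle(a,b)-1\bigr)/2 .
\]
Put $p_a=v(a)/2$ and $q_b=-(1-\delta)v(b)$, where $\delta=1/(100V^4)$. The point $q_b$ ranks other points $z$ by $\|z-q_b\|^2/(1-\|z\|^2)$.

For $z=p_a$, this quantity is at most $3$. It is an affine function of $\cos^2\angle(a,b)$ with slope at least $1$. For $z=q_{b'}$ with $b'\ne b$, it is at least $4$, because $\|v(b)-v(b')\|^2=3\sin^2\angle(b,b')\ge1/(3V^4)$. So the nearest neighbor of $q_b$ is a point $p_a$ minimizing $\cos^2\angle(a,b)$. This cosine squared is either zero or at least $1/(9V^4)$. Rounding to a sufficiently high precision $V^{O(1)}$ preserves both gaps. It suffices to test each $b$ against its nearest neighbor.
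\end{proof}

\section{Conclusion}
For coordinates with $O(\log n)$ bits, exact nearest neighbor search in $\HH_3$ and $\R^3$ needs only $n^{1+\eps}$ space and $n^\eps$ query time, and exact minimum spanning trees need only $n^{1+\eps}$ time. Bounded precision enters through the area potential. We do not know whether the same bounds hold for arbitrary real inputs, or in four dimensions. We also leave open whether the preprocessing for online queries can be made almost linear.

\end{document}
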